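\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[lined,ruled,linesnumbered,noend]{algorithm2e}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\rev}{^{\mathsf r}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cM}{\mathcal M}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Communication Optimization for Decentralized Learning atop an Unknown Network Takes $\widetilde\Theta(\sqrt m)$ Throughput Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decentralized federated learning (DFL) often runs over a network that the learning agents can neither control nor inspect. The best mixing matrix and routing depend on hidden bottlenecks, and existing designs start by reconstructing them. We determine how much measurement the design really needs. A measurement opens weighted flows between the $m$ agents and records the rates that $\alpha$-fair congestion control gives them. For every fixed $\alpha\in[1,\infty)$ and $\epsilon>0$, we show that $\widetilde O(\sqrt m)$ measurements suffice, on every network, to find a design whose total training time is within a factor $1+\epsilon$ of the optimum under full knowledge. The design may mix and route different blocks of the model differently. We also show that every randomized procedure needs $\widetilde\Omega(\sqrt m)$ measurements, even for a polylogarithmic approximation. In contrast, learning the capacity region from such measurements takes $2^{\Omega(\sqrt m)}$ of them. The upper bound rests on a new barrier function for metrics on $m$ points, whose parameter is $m\ln m$ although it controls all $\binom m2$ distances.
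\end{abstract}

\begin{IEEEkeywords}
Decentralized federated learning, overlay network, uncooperative underlay, query complexity.
\end{IEEEkeywords}

\section{Introduction}

In \emph{decentralized federated learning (DFL)}~\cite{Lian17}, agents train a common model by alternating local gradient steps with weighted averaging among neighbors. The weights form the \emph{mixing matrix}, which determines both the traffic of an iteration and the number of iterations. When bandwidth is scarce, the choice of this matrix and of the routes for its traffic governs the training time.

The agents form an \emph{overlay}, whose links are paths in a physical \emph{underlay}. These paths may share bottlenecks in arbitrary ways. Sun, Nguyen, and He~\cite{Sun25}, following~\cite{Huang24}, formulated the joint design of the mixing matrix and the overlay routing in this setting. Their aim is a solution that needs no cooperation from the underlay. They therefore infer its capacity constraints by network tomography~\cite{Huang23} and then optimize against the estimate. There can be one constraint for each subset of the $\binom m2$ overlay links, and it has not been known how much of this information a good design needs.

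An observation in~\cite{Sun25} suggests another approach. Once the design is fixed, the best flow rates need not be computed, because congestion control finds them. We ask whether congestion control can also find the \emph{design}: if the agents may only open flows and observe the resulting throughputs, how many such experiments are needed to train as fast as if the underlay were known? The answer is $\sqrt m$, up to logarithmic factors, regardless of the size of the underlay and of its capacities.

\subsection{Related Work}

\textbf{Communication design for DFL.} Mixing matrices have been designed for costs given by the number of matchings~\cite{MATCHA}, by access links~\cite{Marfoq20}, and by general shared links~\cite{Huang24,Sun25}. Tyurin~\cite{Tyurin26} characterized the optimal training time on a known capacitated graph with in-network aggregation. Exchanging different blocks of the model with different peers is due to Hu et al.~\cite{Hu19}. None of these works bounds the measurement needed for a near-optimal design.

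\textbf{Uncooperative underlays.} The closest work is that of Huang and He~\cite{Huang23}, who estimate all the capacity constraints of the overlay by tomography. They use statistics of packet probes, which differ from our measurements, so our lower bounds do not apply to their method. Rai et al.~\cite{Rai16} gave a throughput-optimal overlay routing policy that needs the congestion inside the underlay. Multipath congestion control~\cite{Kelly98,Han06} converges to optimal rates on given routes from end-to-end feedback. Distributed algorithms for packing and flow problems~\cite{BBR97,AKR07} have explicit round bounds, but they rely on information supplied by the links.

\textbf{Optimization with oracles.} Our problem is a convex program in dimension $m(m-1)$ over an unknown polytope. In this dimension, cutting-plane methods~\cite{Vaidya96} use $\widetilde O(m^2)$ oracle calls, and path following with the logarithmic barrier~\cite{NN94} uses $\widetilde O(m)$ steps. Recent oracle bounds for packing programs~\cite{DK26} concern products with the constraint matrix, which an overlay cannot observe. We know of no earlier tight bound for optimizing through a fair-allocation oracle.

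\textbf{Borrowed ideas.} Our algorithm uses path following~\cite{NN94} and, like Lee and Sidford~\cite{LS14}, gains from a barrier with a smaller parameter. The barrier is inspired by exponential clustering~\cite{MPX13} and the entropic barrier~\cite{BE15}. The reweighting step is a damped relative of Cover's iteration~\cite{Cover84}. Our lower bound adapts Nemirovski's chain of constraints with growing offsets~\cite{Nem94}; see~\cite{BJLLS19} for a square-root bound in parallel convex optimization. Proposition~\ref{prop:region} is the hidden-set argument of~\cite{SF11}.

\subsection{Summary of Contributions}

\begin{enumerate}
\item We give a deterministic algorithm that finds a $(1+\epsilon)$-optimal joint design on every underlay from $\alpha\sqrt m\cdot\mathrm{poly}(\ln(\alpha m)/\epsilon)$ measurements (Theorem~\ref{thm:main}). It applies to any overlay task whose traffic may be split and relayed by agents, including multicommodity and multicast routing (Theorem~\ref{thm:family}).
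\item We prove that a $\chi$-approximation needs $\Omega(\sqrt m/(\chi\ln^{5/2}m))$ measurements, for randomized procedures and every $\alpha\in[1,\infty]$ (Theorem~\ref{thm:lower}). The exponent $1/2$ is therefore exact.
\item We show that even a rough estimate of the whole capacity region needs $2^{\Omega(\sqrt m)}$ measurements (Proposition~\ref{prop:region}).
\end{enumerate}

The resource that we count is measurement. We do not bound local computation, and we have not optimized the logarithmic factors, which are too large for the bound to be useful at small $m$.

\textbf{Roadmap.} Section~\ref{sec:model} gives the model, Section~\ref{sec:solution} the algorithm, Section~\ref{sec:limit} the lower bounds, and Section~\ref{sec:conclusion} open questions. \textbf{Proofs are in the Appendix.}

\section{Problem Formulation}\label{sec:model}

\subsection{Notations}

Let $V$ be the set of $m\ge2$ agents and $E$ the set of ordered pairs of distinct agents. Unless stated otherwise, vectors are indexed by $E$. Products, quotients, powers, and inequalities of vectors are entrywise. We write $\ip xy$ for the inner product, $x(F):=\sum_{a\in F}x_a$, and $x\rev$ for the reversal $x\rev_{ij}:=x_{ji}$. The spectral norm is $\|\cdot\|$, and $J:=\one\one^\top/m$.

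\subsection{Network Model}

We use the network model of~\cite{Sun25}. Each overlay link $(i,j)\in E$ follows a fixed simple path in an undirected underlay, and $(j,i)$ follows the reverse path. Each underlay link has the same finite positive capacity in its two directions. Propagation delays are neglected, and the unit of data is the size of the model.

The \emph{capacity region} $P$ is the set of rate vectors $x\ge0$ such that, in each direction of each underlay link, the rates of the overlay links that traverse it add up to at most its capacity. It is a polytope that is closed under decreasing entries and under reversal. The agents know nothing about the underlay except what they measure.

\begin{definition}\label{def:measure}
Fix a known $\alpha\in[1,\infty]$. A \textbf{measurement} with weights $w\ge0$ returns the weighted $\alpha$-fair rate vector $x\in P$. It has $x_a=0$ where $w_a=0$, and it maximizes
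\[
\sum_{a:\,w_a>0}w_a\ln x_a\quad(\alpha=1),\qquad\qquad \sum_{a:\,w_a>0}\frac{w_a^\alpha x_a^{1-\alpha}}{1-\alpha}\quad(1<\alpha<\infty).
\]
For $\alpha=\infty$, the ratios $x_a/w_a$ are max-min fair.
\end{definition}

This is the standard fluid model of congestion control~\cite{Kelly98,Mo00}, in which TCP variants are commonly described by $\alpha=1$ or $\alpha=2$. An integer weight $w_a$ corresponds to $w_a$ parallel connections on link $a$. We allow real weights, chosen adaptively.

\subsection{Learning Task and Design Parameter}

The agents run decentralized SGD~\cite{Lian17}. A \emph{mixing matrix} is a symmetric matrix $W$ with $W\one=\one$ and $\rho(W):=\|W-J\|<1$. Negative entries are allowed. Training takes $K(\rho)$ iterations, where $K:[0,1)\to(0,\infty)$ is a given nondecreasing function, such as the bound of~\cite[Theorem~2]{Koloskova20} adopted in~\cite{Sun25}.

A \emph{basic design} consists of a mixing matrix $W$ and, for each agent $i$, a directed tree of overlay links that carries the model of $i$ to every $j\ne i$ with $W_{ij}\neq0$. These are the designs of~\cite{Sun25}. The \emph{traffic vector} $q$ counts the trees on each link, and an iteration takes time
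\[
\tau(q):=\min\{\tau: q\in\tau P\}
\]
by~\cite[Lemma~III.1]{Sun25}.

A \emph{block design} splits the model's coordinates into blocks of relative sizes $f_b$, and applies a basic design $(W_b,q_b)$ to block $b$. Its traffic is $q=\sum_bf_bq_b$, and we set $\rho:=\max_b\rho(W_b)$. Its mixing step preserves the average model and shrinks the Frobenius distance to this average by a factor $\rho$. These are the properties of mixing used in~\cite{Koloskova20}, so we charge it $K(\rho)$ iterations as well. We treat the $f_b$ as real numbers.\footnote{At most $m^2$ blocks are needed, by Carath\'eodory's theorem. If the model has at least $m^2/\epsilon$ coordinates, the blocks can be given integer sizes while increasing each $f_b$ by a factor of at most $1+\epsilon$.}

\subsection{Design Objective}

The \emph{cost} of a design is its total training time $\tau(q)K(\rho)$. Let $\OPT$ be the infimum of the cost over block designs. Let $\OPT_1\ge\OPT$ be the infimum over basic designs, which is the objective posed in~\cite{Sun25}. We want a block design of nearly minimum cost from few measurements. Our upper bound competes with $\OPT$, and our lower bound holds even against $\OPT_1$.

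\section{Proposed Solution}\label{sec:solution}

In this section $\alpha<\infty$, $\epsilon\in(0,\frac12]$, and $L:=\ln(\alpha m/\epsilon)$. We first minimize $\tau$ over a given family of traffic vectors, by searching for link prices that prove a matching lower bound. We then apply this to the joint design.

\subsection{From Designs to Prices}

For a finite nonempty set $\cQ$ of nonzero nonnegative vectors, define
\[
\tau^*(\cQ):=\min_{q\in\conv\cQ}\tau(q),\qquad c(p):=\min_{q\in\cQ}\ip pq,\qquad \Lambda:=\{p\ge0:\ip px\le1\ \ \forall x\in P\}.
\]
The function $c$ is known to the agents. It is concave, nondecreasing, and homogeneous of degree one. The set $\Lambda$ of valid prices is unknown. Every $p\in\Lambda$ satisfies $c(p)\le\tau^*(\cQ)$.

\begin{definition}
The family $\cQ$ is \textbf{relay-closed} if $c(p)=c(\pi)$ whenever $p>0$ and $\pi$ is the vector of directed shortest-path distances in the overlay under the lengths $p$.
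\end{definition}

\begin{lemma}\label{lem:relay}
For any nonempty set of mixing matrices, the traffic vectors of the basic designs that use them form a relay-closed family.
\end{lemma}

\subsection{Obtaining Prices from Measurements}

Let $x^0$ be the result of the measurement with unit weights, and let $p^0:=1/(m^6x^0)$. Note that
\begin{equation}\label{eq:pricebound}
p\ge0\ \text{ and }\ \ip p{x^0}\le1\quad\Longrightarrow\quad p\le m^6p^0 .
\end{equation}
The next lemma lets the agents maximize a weighted sum of log-prices over $\Lambda$.

\begin{lemma}\label{lem:probe}
We have $p^0\in\Lambda$. Moreover, given $\xi\in(0,\frac12)$ and $\omega>0$ with $\omega(E)=1$, a routine $\textsc{Probe}(\omega)$ with $O(\alpha\ln^2(\alpha m/\xi))$ measurements returns $x\in P$ and $\hat p\in\Lambda$ such that $\hat p\ge\xi p^0$ and
\begin{equation}\label{eq:probe}
\sum_a\omega_a\ln(p'_a/\hat p_a)\le3\xi\qquad\text{for all }p'>0\text{ with }\ip{p'}x\le1 .
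\end{equation}
\end{lemma}

\subsection{A Barrier for Metrics}

A step based on \textsc{Probe} makes good progress when better prices exceed the current ones by at most a polylogarithmic factor on every link. A barrier function can enforce this. The usual choice $\sum_a\ln p_a$ has parameter $m(m-1)$, which would lead to about $m$ steps. For a relay-closed family, however, only distances matter, and distances cannot change independently of each other.

For $d>0$, let $D:=d+d\rev$ and $D_{vv}:=0$. Define the convex cone
\[
\cM:=\{d>0:\ D\text{ is a metric on }V,\ \ d\ge\epsilon d\rev\}
\]
and the function
\begin{equation}\label{eq:barrier}
B(d):=\sum_{v\in V}\int_0^\infty\Big(\one_{\{\beta\le1\}}\ln m-\ln\sum_{u\in V}e^{-\beta D_{uv}}\Big)\frac{\mathrm d\beta}{\beta}.
\end{equation}
Put $\nu:=m\ln m$ and $\Gamma:=96\epsilon^{-1}\ln(8m)$.

\begin{lemma}\label{lem:barrier}
On positive vectors, $B$ is finite, differentiable, concave, and nondecreasing. It satisfies $B(sd)=B(d)+\nu\ln s$ for $s>0$. If $d,d'\in\cM$ and $d'_a\ge\Gamma d_a$ for some link $a$, then
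\[
R(d',d):=B(d)+\ip{\nabla B(d)}{d'-d}-B(d')\ \ge\ \tfrac14 .
\]
\end{lemma}

\emph{Remark:} The barrier ignores changes of a distance by less than a logarithmic factor. In return, it detects a larger increase in \emph{any one} of the $\binom m2$ distances while having parameter only $m\ln m$.

\subsection{Measurement-driven Design}

\emph{Potential Function.} We set
\begin{gather*}
t:=\frac{\nu\ln(e/\epsilon)+3}{\epsilon},\qquad N:=t+\nu,\qquad \lambda:=e^{-1/\sqrt N},\qquad j_{\max}:=\big\lceil\sqrt N\ln(Nm^8)\big\rceil,\\
k:=\Big\lceil\frac C\epsilon\ln\frac m\epsilon\Big\rceil,\qquad \gamma:=\frac1{48k(k+1)\Gamma},\qquad \xi:=\frac\gamma{3N},\qquad \eta:=\frac1{2k\ln(m^6/\xi)} .
\end{gather*}
The absolute constant $C$ is chosen so that
\begin{equation}\label{eq:k}
\epsilon k\ge\max\{\ln(2\Gamma),\ \ln(N/\xi^2),\ 14\ln m\}.
\end{equation}
This is possible because the right side is $O(\ln(m/\epsilon)+\ln C)$. For $d\in\cM$, $p>0$, and an integer $j$, let $\Theta(d):=t\ln c(d)+B(d)$ and
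\begin{equation}\label{eq:Psi}
\Psi_j(d,p):=\Theta(d)-\lambda^jN\sum_a\frac{d_a}{p^0_a}-\sum_a\Big(\frac{d_a}{p^0_a}\Big)^2\Big(\frac{d_a}{p_a}\Big)^k .
\end{equation}
We call the last two terms the \emph{linear term} and the \emph{penalty}. The linear term makes the problem easy at $j=0$ and fades as $j$ grows. The penalty keeps the distances $d$ approximately below the prices $p$. Since $y^{k+2}z^{-k}$ is jointly convex for $y,z>0$, the function $\Psi_j$ is jointly concave.

\emph{Algorithm.} Algorithm~\ref{alg} approximately maximizes $\Psi_j$ over $\cM\times\Lambda$ for $j=0,1,\dots,j_{\max}$. The agents optimize $d$ by computation, and the network improves $p$. We call each value of $j$ a \emph{stage}.

\begin{algorithm}[ht]
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{Relay-closed family $\cQ$, accuracy $\epsilon$.}
\Output{Traffic $q\in\conv\cQ$, rates $\bar x\in P$, and a time $\hat\tau$ with $q\le\hat\tau\bar x$.}
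measure $x^0$ and set $p\leftarrow p^0$\;
\For{$j=0,\dots,j_{\max}$}{
\While{true}{
$d\leftarrow\arg\max_{d\in\cM}\Psi_j(d,p)$\label{line:d}\;
$w\leftarrow(d/p^0)^2(d/p)^k$\;
$(x,\hat p)\leftarrow\textsc{Probe}(w/w(E))$\;
\lIf{$\sum_aw_a\ln(\hat p_a/p_a)<\gamma$}{end stage $j$}
$p\leftarrow(1-\eta)p+\eta\hat p$\;
}}
let $X$ consist of $x^0$, the last $x$, and their reversals\;
\Return $(q,\bar x,\hat\tau)$ minimizing $\hat\tau$ subject to $q\le\hat\tau\bar x$, $q\in\conv\cQ$, $\bar x\in\conv X$\;
\caption{Measurement-driven Path Following}\label{alg}
\end{algorithm}

\emph{Performance Guarantee.} Every call to \textsc{Probe} yields either progress or a certificate.

\begin{lemma}\label{lem:step}
In every pass of the inner loop, the maximum in line~\ref{line:d} is attained, $p\in\Lambda$, $p\ge\xi p^0$, and $w(E)\le N$. Moreover:
\begin{enumerate}
\item[(a)] If $p$ is updated, then $\Psi_j(d,p)$ increases by at least $k\eta\gamma$.
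\item[(b)] If the stage ends, then $\Psi_j(d^*,p^*)\le\Psi_j(d,p)+1$ for all $d^*\in\cM$ and all $p^*>0$ with $\ip{p^*}x\le1$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:family}
For every underlay and every relay-closed family $\cQ$, Algorithm~\ref{alg} makes $O(\alpha\sqrt m\,L^8\epsilon^{-7/2})$ measurements, and its output satisfies $\tau(q)\le\hat\tau\le e^{7\epsilon}\tau^*(\cQ)$.
\end{theorem}

Running the algorithm for a logarithmic number of budgets on $K(\rho)$ gives our first main result.

\begin{theorem}\label{thm:main}
For every nondecreasing $K$ there is a deterministic procedure that, on every underlay, makes
\[
O\big(\alpha\sqrt m\,L^9\epsilon^{-9/2}\big)
\]
measurements and outputs a block design, together with feasible rates, whose total training time is at most $(1+\epsilon)\OPT$.
\end{theorem}

\emph{Remark:} If $W$ is fixed in advance, Theorem~\ref{thm:family} solves the overlay routing problem of~\cite{Sun25}. The blocks then only split messages over several trees, and the learning algorithm is unchanged. Line~\ref{line:d} is a concave maximization that does not involve the network. It requires evaluating $c$, which is a shortest-path computation for unicast demands, but includes the Steiner tree problem for multicast demands.

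\section{Performance Limits}\label{sec:limit}

\subsection{Main Lower Bound}

We take $K(\rho)=1/(1-\rho)$. Up to constant factors, this is the dependence on $\rho$ of the bound used in~\cite{Sun25} when gradient noise is negligible.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ such that the following holds for all sufficiently large $m$, all $\alpha\in[1,\infty]$, and all $\chi\ge1$. Suppose that on every underlay a randomized procedure outputs, with probability at least $1/2$, a block design of cost at most $\chi\OPT_1$. Then in the worst case it makes at least $\lfloor c_0\sqrt m/(\chi\ln^{5/2}m)\rfloor$ measurements.
\end{theorem}

\subsection{The Hard Networks}

\emph{Realizing Constraints.} In this section a link is an unordered pair of agents. Any system of constraints $x(F)\le C_F$ with $C_F>0$ that covers all links is realized by an underlay. Create one underlay link of capacity $C_F$ for each constraint. For $i<j$, route $(i,j)$ in the forward direction through the underlay links of all sets $F\ni\{i,j\}$, joined by private links of very large capacity. The capacity region is then the product of two copies of the given polytope, one for each orientation. A measurement consists of two weight vectors, which are answered separately.

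\emph{A Hidden Path.} Let $n=2^\ell\in(m/4,m/2]$. The agents are $n$ \emph{relays} labeled by $\{0,1\}^\ell$, a \emph{hub} $o$, and a set $A$ of the remaining agents. Let $H$ consist of the links from $o$ to all relays and the de Bruijn links $\{b_1\cdots b_\ell,\ b_2\cdots b_{\ell+1}\}$ between distinct relays. Then $|H|\le3n$, and each relay meets at most five links of $H$. For a large absolute constant $C_1$, set
\[
\delta:=C_1\ell^{5/2}/\sqrt n,\qquad \chi':=80\chi,\qquad T:=\lfloor1/(40\chi'\delta)\rfloor .
\]
We may assume $T\ge8$, since otherwise the bound of Theorem~\ref{thm:lower} is zero for small $c_0$.

Draw $v_0,\dots,v_T\in\{0,1\}^\ell$ independently and uniformly, and concatenate them. For $0\le s<T\ell$, let the relay $u_s$ be the window of $\ell$ bits at offset $s$, and let $u_{T\ell}:=o$. The draw is \emph{simple} if all $u_s$ are distinct. For $1\le j\le T$, define
\begin{align*}
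I_j&:=\{\text{links of $H$ that meet some $u_s$ with $(j-1)\ell\le s<j\ell$}\}, & X_j&:=I_1\cup\dots\cup I_j,\\
\Pi_j&:=H\cap\{\{u_s,u_{s+1}\}:s<j\ell\}, & O_j&:=X_j\setminus\Pi_j,
\end{align*}
and let $X_0:=\emptyset$. Thus $\Pi_j$ is a prefix of the hidden path and $O_j$ is the set of its exits. These sets depend only on $v_0,\dots,v_j$, and $I_j$ depends only on $v_{j-1}$ and $v_j$. For a simple draw, $\Pi_T\cap X_j=\Pi_j$.

With $h_j:=1/(1+4\delta j)$, let $P_i\subset\mathbb R_{\ge0}^H$, for $1\le i\le T$, be defined by
\begin{align}
x(O_j)&\le2\delta j &&(1\le j\le i),\label{eq:exit}\\
x(F)&\le C_i(F):=\sqrt{|F|}+\max\Big\{\sqrt{|F|},\ \max_{1\le j\le i}h_j|F\cap\Pi_j|\Big\} &&(\emptyset\ne F\subseteq H).\label{eq:ball}
\end{align}
The hard underlay imposes $P_T$ on $H$. Each link outside $H$ has a constraint of its own, with capacity $1$ if it joins $A$ to $u_0=v_0$, and capacity $m^{-3}$ otherwise.

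Constraints~\eqref{eq:exit} force a good design to follow the path, and constraints~\eqref{eq:ball} give the path enough capacity. The offsets $2\delta j$ and $h_j$ ensure that, in both families, the known part of the path masks the unknown part.

\subsection{What a Measurement Reveals}

Fix a measurement and an index $i$. For each of the two weight vectors, rank the links of $H\setminus X_i$ by decreasing weight, breaking ties in a fixed order. Let $z_i(a)$ be the inverse square root of the smaller of the two ranks of $a$, and let $z_i(a):=0$ on $X_i$. Put $\delta':=\delta/\sqrt{6\ell}$. An index $j\in[i+2,T]$ is a \emph{violation at $i$} if
\[
\sum_{l=i+2}^jz_i(I_l)>\delta'(j-i-1).
\]

\begin{lemma}\label{lem:hide}
Let $i<T$. If the draw is simple and a measurement has no violation at $i$, then it has the same result on $P_T$ as on $P_{i+1}$.
\end{lemma}

Violations do occur, and a single one can expose a long stretch of the path. However, the expected total length exposed in this way is small.

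\begin{lemma}\label{lem:frontier}
For every deterministic procedure with at most $T/2$ measurements, there is a design that depends only on $v_0,\dots,v_{T-2}$ such that, with probability at least $4/5$, the draw is simple and the procedure outputs this design.
\end{lemma}

Theorem~\ref{thm:lower} follows because such a design is unlikely to put enough traffic on the last link of the path.

\emph{Remark:} The hard underlay has exponentially many links. Against a deterministic procedure, polynomially many suffice. Fix a draw on which the procedure fails. Keep the single-link constraints, a constraint that determines $\tau$ for the output, and at most $2|H|$ tight constraints certifying each measurement (by Carath\'eodory's theorem, or one bottleneck per link and orientation if $\alpha=\infty$). The run and the cost of its output are unchanged, and $\OPT_1$ does not increase.

\subsection{Comparison with Learning the Network}

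\begin{proposition}\label{prop:region}
Let $m$ be large and $\alpha\in[1,\infty]$. Suppose that on every underlay a procedure outputs, with probability at least $2/3$, a function that is within a factor $m^{1/4}/2$ of $\tau(q)$ for all $q\ge0$. Then in the worst case it makes at least $2^{\sqrt m}/20$ measurements.
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

For $m$ agents on an unknown network with $\alpha$-fair congestion control and fixed finite $\alpha$, finding a near-optimal communication design takes $\widetilde\Theta(\sqrt m)$ throughput measurements. This is exponentially fewer than it takes to learn the capacity region in the same way. Three questions remain open. Our upper bound does not cover exact max-min fairness, which is the idealized equal sharing of~\cite{Sun25}. It uses block designs, and we do not know the complexity when the output must be a single basic design. Finally, we do not know the complexity when the measured rates carry a constant relative error.

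\appendix

\subsection{Supporting Proofs for Section~\ref{sec:solution}}

We use two scalar inequalities.

\medskip\noindent\textbf{Fact.} Let $k\ge1$ and $U\ge4$ be real numbers, and let $0<u\le U$. Then
\begin{align}
1-(1+\eta(u-1))^{-k}&\ge k\eta\ln u &&\text{for }\eta=\frac1{2k\ln U},\label{eq:fact1}\\
\ln(1+\theta(u-1))&\ge\frac{\theta(k+1)}{k}\big(u^{k/(k+1)}-1\big) &&\text{for }\theta=\frac1{(k+1)U}.\label{eq:fact2}
\end{align}

\begin{proof}
For $0<s<1/(k+1)$, let $g_s(u):=u^{1/(k+1)}-1-s(u-1)$. This function is concave, with $g_s(1)=0$ and $g_s'(1)>0$. So it is negative on $(0,1)$, and on $(1,\infty)$ it is first positive and then negative. In each inequality, the left side minus the right side vanishes at $u=1$. Its derivative has the sign of $g_\eta$ in~\eqref{eq:fact1} and the sign of $g_\theta$ in~\eqref{eq:fact2}.

It therefore suffices to check~\eqref{eq:fact1} at $u=U$. There the right side is $1/2$, and $(1+\eta(U-1))^k\ge1+(U-1)/(2\ln U)\ge2$. For~\eqref{eq:fact2}, we have $g_\theta(U)\ge(\ln U-1)/(k+1)>0$, so the difference is nondecreasing on $[1,U]$.
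\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:relay}]
Traffic vectors have integer entries in $[0,m]$, so the family is finite. Since $\rho(W)<1$, the support of $W$ is connected. Hence the support of $q$ is connected, and $q\ne0$. We have $c(\pi)\le c(p)$ because $\pi\le p$. Conversely, take a basic design. In each of its trees, replace every link by a shortest path under $p$, and choose a new tree inside the union of these paths. This keeps $W$, and the new traffic $q'$ satisfies $\ip p{q'}\le\ip\pi q$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
\emph{The first measurement.} By the KKT conditions, there are nonnegative multipliers on the saturated directed underlay links whose sum along the path of $a$ is $(x^0_a)^{-\alpha}$ for every $a$. By Carath\'eodory's theorem, we may assume that at most $m^2$ of them are nonzero. So the path of $a$ contains a saturated link with multiplier at least $(x^0_a)^{-\alpha}/m^2$. Every overlay link $b$ through it has $x^0_b\le m^{2/\alpha}x^0_a$, so its capacity is at most $m^4x^0_a$. Thus
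\begin{equation}\label{eq:box}
x\le m^4x^0\qquad\text{for all }x\in P,
\end{equation}
and $p^0\in\Lambda$ follows.

\emph{Reduction.} It suffices to find positive $x\in P$ and $\tilde p\in\Lambda$ with
\begin{equation}\label{eq:pair}
\textstyle\sum_a\omega_a\ln(x_a\tilde p_a/\omega_a)\ge-\xi .
\end{equation}
Indeed, $\hat p:=(1-\xi)\tilde p+\xi p^0$ then satisfies~\eqref{eq:pair} with $-3\xi$ on the right. If $\ip{p'}x\le1$, Jensen's inequality gives $\sum_a\omega_a\ln(x_ap'_a/\omega_a)\le0$. Subtracting yields~\eqref{eq:probe}.

For $\alpha=1$, measure $x$ with weights $\omega$ and take $\tilde p:=\omega/x$. First-order optimality of $x$ says that $\tilde p\in\Lambda$.

\emph{The case $\alpha>1$.} Let $f(x):=\sum_a\omega_a\ln x_a$ and $\xi':=\xi/(4\alpha)$. Start with $y=x^0$ and repeat the following. Measure $x$ with weights $(\omega y^{\alpha-1})^{1/\alpha}$. Stop if $f(x)-f(y)\le\xi/\alpha$, and otherwise set $y\leftarrow(1-\xi')x+\xi'x^0$. Throughout, $y\in P$ and $y\ge\xi'x^0$.

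The measured $x$ minimizes $Z(x):=\sum_a\omega_a(y_a/x_a)^{\alpha-1}$ over $P$, so $Z(x)\le Z(y)=1$. First-order optimality gives $\tilde p:=\omega y^{\alpha-1}x^{-\alpha}/Z(x)\in\Lambda$. The left side of~\eqref{eq:pair} equals $-(\alpha-1)(f(x)-f(y))-\ln Z(x)$, which is at least $-\xi$ when we stop.

To bound the number of repetitions, let $x^*$ maximize $f$ over $P$, and let $u:=x^*/y$. By~\eqref{eq:box}, $u\le m^4/\xi'$. The function $\psi_s(r):=(1-r^{-s})/s=\int_0^{\ln r}e^{-sv}\,\mathrm dv$ is nonincreasing in $s>0$ and is at most $\ln r$. Put $\eta':=1/(2\alpha\ln(m^4/\xi'))$. Comparing $x$ with $y+\eta'(x^*-y)\in P$, and applying~\eqref{eq:fact1} with $k=\alpha$, we get
\[
f(x)-f(y)\ge\sum_a\omega_a\psi_{\alpha-1}\Big(\frac{x_a}{y_a}\Big)\ge\sum_a\omega_a\psi_\alpha\big(1+\eta'(u_a-1)\big)\ge\eta'\big(f(x^*)-f(y)\big).
\]
If we do not stop, mixing with $x^0$ loses at most $2\xi'$, which is at most half of this gain. So $f(x^*)-f(y)$ shrinks by a factor $1-\eta'/2$. It starts at no more than $4\ln m$, and it exceeds $\xi/\alpha$ whenever we do not stop. Hence there are $O(\alpha\ln^2(\alpha m/\xi))$ repetitions.
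\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:barrier}]
The bracket in~\eqref{eq:barrier} and its derivatives in $d$ are $O(\beta)$ as $\beta\to0$ and decay exponentially as $\beta\to\infty$, locally uniformly in $d$. So $B$ is finite and may be differentiated under the integral. The bracket is concave and nondecreasing in $d$. Substituting $\beta'=s\beta$ shows that scaling $d$ by $s$ adds $\ln m\ln s$ to each of the $m$ integrals.

Let $\mu_v$ be the distribution on $V$ with $\mu_v(u)\propto e^{-\beta D_{uv}}$, and define $\mu'_v$ from $D':=d'+(d')\rev$ in the same way. The Bregman divergence of a log-partition function is a relative entropy, so
\[
R(d',d)=\sum_{v\in V}\int_0^\infty\mathrm{KL}(\mu_v\|\mu'_v)\frac{\mathrm d\beta}\beta .
\]
Let $a=(i,j)$. Since $d\in\cM$, we have $d_a\ge\epsilon D_{ij}/2$, and thus $D'_{ij}\ge48\ln(8m)D_{ij}$. Fix $\beta$ with $\frac1{24}\le\beta D_{ij}\le\frac18$, and let $S:=\{u:D'_{ui}<D'_{ij}/2\}$.

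The triangle inequality for $D$ gives $\mu_j\ge e^{-2\beta D_{ij}}\mu_i$. Hence
\[
\mu_i(S)-\mu_j(S)\le2\beta D_{ij}\le\tfrac14 .
\]
Under $D'$, the points outside $S$ are at distance at least $D'_{ij}/2$ from $i$, and the points of $S$ are at distance at least $D'_{ij}/2$ from $j$. The normalizing sums are at least $1$. So $\mu'_i(V\setminus S)$ and $\mu'_j(S)$ are both at most $me^{-\beta D'_{ij}/2}\le\frac18$, which gives
\[
\mu'_i(S)-\mu'_j(S)\ge\tfrac34 .
\]
Consequently $|\mu_i(S)-\mu'_i(S)|+|\mu_j(S)-\mu'_j(S)|\ge\frac12$. By Pinsker's inequality, $\mathrm{KL}(\mu_i\|\mu'_i)+\mathrm{KL}(\mu_j\|\mu'_j)\ge\frac14$. Integrating over these $\beta$ gives $R(d',d)\ge\frac14\ln3\ge\frac14$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
The vector $p$ is a convex combination of $p^0$ and outputs of \textsc{Probe}, so $p\in\Lambda$ and $p\ge\xi p^0$. The function $\Theta$ is nondecreasing and satisfies
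\begin{equation}\label{eq:hom}
\Theta(sd)=\Theta(d)+N\ln s .
\end{equation}
Hence the linear term drives $\Psi_j(d,p)$ to $-\infty$ as $d$ becomes unbounded. If $d\in\cM$ stays bounded and some $d_{uv}\to0$, then $D_{uv}\to0$. In that case $\int_1^\infty\ln(1+e^{-\beta D_{uv}})\,\mathrm d\beta/\beta\to\infty$, so $B(d)\to-\infty$. Thus the maximum is attained, with or without the penalty. At the maximizer, the derivative of $\Psi_j(sd,p)$ at $s=1$ vanishes, which gives $(k+2)w(E)\le N$.

\emph{Part (a).} By~\eqref{eq:pricebound}, $u:=\hat p/p\le m^6/\xi$. By~\eqref{eq:fact1}, the update lowers the penalty by
\[
\sum_aw_a\big(1-(1+\eta(u_a-1))^{-k}\big)\ge k\eta\sum_aw_a\ln u_a\ge k\eta\gamma .
\]

\emph{Part (b).} Suppose that $\Psi_j(d^*,p^*)>\Psi_j(d,p)+1$. Let $(d',p')$ be the last point on the segment from $(d,p)$ to $(d^*,p^*)$ at which $d'\le\Gamma d$. We claim that
\begin{equation}\label{eq:quarter}
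\Psi_j(d',p')-\Psi_j(d,p)+R(d',d)\ge\tfrac14 .
\end{equation}
If $(d',p')$ is the endpoint, this holds because $R\ge0$. Otherwise $d'_a=\Gamma d_a$ for some $a$. Then $R(d',d)\ge\frac14$ by Lemma~\ref{lem:barrier}, and $\Psi_j(d',p')\ge\Psi_j(d,p)$ by concavity.

Put $r:=d'/d\le\Gamma$ and $u:=p'/p$. Let $G$ be $t\ln c$ minus the linear term, which is a concave function. Since $d$ maximizes $\Psi_j(\cdot,p)$ over $\cM$, the directional derivative toward $d'$ is nonpositive. Therefore
\[
G(d')-G(d)+\ip{\nabla B(d)}{d'-d}\le(k+2)\sum_aw_a(r_a-1).
\]
The penalty at $(d',p')$ is $\sum_aw_ar_a^{k+2}u_a^{-k}$. So~\eqref{eq:quarter} implies
\[
\tfrac14\le\sum_aw_a\big[(k+2)(r_a-1)+1-r_a^{k+2}u_a^{-k}\big].
\]
Let $\zeta:=k/(k+1)$. As a function of $r_a$, the bracket is largest at $r_a=u_a^\zeta$, where it equals $(k+1)(u_a^\zeta-1)$. Since $r_a\le\Gamma$, the bracket is also at most $(k+1)(2\Gamma-1)$. Let $U:=6\Gamma$. By~\eqref{eq:k}, $(2\Gamma)^{1/k}\le e$, so $2\Gamma\le U^\zeta$. With $\bar u_a:=\min\{u_a,U\}$, we obtain
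\[
\tfrac14\le\sum_aw_a(k+1)(\bar u_a^\zeta-1).
\]
Let $\theta:=1/((k+1)U)$ and $p'':=p\,(1+\theta(\bar u-1))$. By~\eqref{eq:fact2},
\[
\sum_aw_a\ln(p''_a/p_a)\ge\frac{\theta}{4k}=2\gamma .
\]
Also $p''\le(1-\theta)p+\theta p'$, so $\ip{p''}x\le1$. Now~\eqref{eq:probe} gives $\sum_aw_a\ln(\hat p_a/p_a)\ge2\gamma-3\xi N=\gamma$. Thus the stage does not end, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:family}]
\emph{Number of measurements.} For $j\ge-1$, let $\phi_j$ be the supremum of $\Psi_j(d,p)$ over $d\in\cM$ and positive $p\in\Lambda$. It is finite by the first paragraph of the previous proof. Let $\Delta_j:=\phi_j-\phi_{j-1}\ge0$. By~\eqref{eq:hom}, $\Psi_{j-1}(\lambda d,p)\ge\Psi_j(d,p)+N\ln\lambda$, so $\Delta_j\le\sqrt N$.

Let $g_j:=\phi_j-\max_d\Psi_j(d,p)$, where $p$ is the price vector at the start of stage $j$. By Lemma~\ref{lem:step}(a), this stage has at most $1+g_j/(k\eta\gamma)$ passes.

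For $j=0$, let $d^\sharp$ maximize $\Psi_0$ without the penalty. By~\eqref{eq:hom}, $\sum_ad^\sharp_a/p^0_a=1$. So the penalty at $(d^\sharp,p^0)$ is at most $1$, and $g_0\le1$.

Now let $(d,p)$ be the pair at the end of stage $j$. Lemma~\ref{lem:step}(b) gives $\Psi_j(d,p)\ge\phi_j-1$. From~\eqref{eq:Psi} we have the identity $\Psi_{j+1}=(1+\lambda)\Psi_j-\lambda\Psi_{j-1}$. Hence
\[
g_{j+1}\le\phi_{j+1}-(1+\lambda)(\phi_j-1)+\lambda\phi_{j-1}\le\Delta_{j+1}-\lambda\Delta_j+2 .
\]
Since $(1-\lambda)\Delta_j\le1$, summing gives $\sum_jg_j\le1+\sqrt N+3j_{\max}\le5j_{\max}$. So \textsc{Probe} is called $O(j_{\max}/(k\eta\gamma))$ times. Here $j_{\max}=O(\sqrt{m/\epsilon}\,L^2)$, $1/(k\eta)=O(L)$, and $1/\gamma=O(L^3/\epsilon^3)$. Each call makes $O(\alpha L^2)$ measurements, which gives the stated total.

\emph{Quality of the output.} Since $\bar x\in P$, we have $\tau(q)\le\hat\tau$. Let
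\[
\hat\Lambda:=\{p\ge0:\ip p{x'}\le1\ \ \forall x'\in X\}\supseteq\Lambda .
\]
By linear programming duality, $\hat\tau=\max_{p\in\hat\Lambda}c(p)$.

Let $(d,p)$ be the final pair. If $d_a>p_a$, then $d_a/p^0_a\ge\xi$, so $N\ge w_a\ge\xi^2(d_a/p_a)^k$. By~\eqref{eq:k}, it follows that $d\le e^\epsilon p$.

Take any positive $\bar p\in\hat\Lambda$, let $\pi\le\bar p$ be its shortest-path distances, and put $p^\circ:=(\pi+\epsilon\pi\rev)/(1+\epsilon)$. Then $p^\circ\in\hat\Lambda$, because $X$ is closed under reversal. Also $p^\circ\in\cM$, because $\pi+\pi\rev$ is a metric. Since $\cQ$ is relay-closed, $c(p^\circ)\ge c(\bar p)/(1+\epsilon)$. Define
\[
p^*:=(1-\epsilon)p^\circ+\epsilon p\in\hat\Lambda,\qquad d^*:=e^{-2\epsilon}\big((1-\epsilon)p^\circ+\epsilon d\big)\in\cM .
\]
By~\eqref{eq:pricebound}, $d^*\le e^{-\epsilon}p^*\le m^6p^0$. So the penalty at $(d^*,p^*)$ is at most $m^{14}e^{-\epsilon k}\le1$. The linear term of the last stage is at most $1$ at $d^*$, because $\lambda^{j_{\max}}N\le m^{-8}$. Lemma~\ref{lem:step}(b) therefore gives $\Theta(d^*)\le\Theta(d)+3$.

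Since $d^*\ge(\epsilon/e)d$, we have $B(d^*)\ge B(d)-\nu\ln(e/\epsilon)$. By the choice of $t$, this implies $c(d)\ge e^{-\epsilon}c(d^*)$. Altogether,
\[
\tau^*(\cQ)\ge c(p)\ge e^{-\epsilon}c(d)\ge e^{-2\epsilon}c(d^*)\ge e^{-4\epsilon}\frac{1-\epsilon}{1+\epsilon}\,c(\bar p)\ge e^{-7\epsilon}c(\bar p).
\]
Positive vectors are dense in $\hat\Lambda$, so $\hat\tau\le e^{7\epsilon}\tau^*(\cQ)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider any block design with traffic $q$. In each block $b$, replace $W_b$ by $J$, and broadcast every model along a spanning tree of the support of $q_b+q_b\rev$. The new design has $\rho=0$ and traffic at most $m(q+q\rev)$, so its cost is at most $2m\tau(q)K(0)$. Thus $\OPT$ is the infimum over the designs with $K(\rho)\le2mK(0)$.

Let $\epsilon':=\epsilon/16$. For $s=0,\dots,\lceil\ln(2m)/\epsilon'\rceil$, let $\cQ_s$ consist of the traffic vectors of the basic designs with $K(\rho(W))\le e^{s\epsilon'}K(0)$. It is relay-closed by Lemma~\ref{lem:relay}. Run Algorithm~\ref{alg} on each $\cQ_s$ with accuracy $\epsilon'$. Its output is the traffic of a block design of cost at most $\hat\tau_se^{s\epsilon'}K(0)$. Return the design for which this bound is smallest, with its rates $\bar x$.

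For any design with $K(\rho)\le2mK(0)$, take the least $s$ with $K(\rho)\le e^{s\epsilon'}K(0)$. Its traffic $q$ lies in $\conv\cQ_s$, so
\[
\hat\tau_se^{s\epsilon'}K(0)\le e^{8\epsilon'}\tau(q)K(\rho)\le(1+\epsilon)\tau(q)K(\rho).
\]
There are $O(L/\epsilon)$ runs, which gives the number of measurements.
\end{proof}

\subsection{Supporting Proofs for Section~\ref{sec:limit}}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
Let $s:=i+1$. Removing the at most $5\ell$ links of $I_s$ lowers a rank by at most $5\ell$, and hence by a factor of at most $6\ell$. So $z_s\le\sqrt{6\ell}\,z_i$. As there is no violation,
\begin{equation}\label{eq:safe}
z_s(X_j\setminus X_s)\le\delta(j-s)\qquad(s\le j\le T).
\end{equation}
Fix one of the two weight vectors $w$, and let $x$ be its result on $P_s$.

\emph{Rates follow ranks.} The polytope $P_s$ is invariant under permutations of the links outside $X_s$. For two such links, $w_a\ge w_b$ implies $x_a\ge x_b$. Otherwise, moving a little rate from $b$ to $a$ would be feasible by symmetry and convexity, and would improve the fairness objective, also for $\alpha=\infty$. By~\eqref{eq:ball}, the first $r$ links in the ranking carry at most $2\sqrt r$ in total. Hence
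\begin{equation}\label{eq:rank}
x_a\le2z_s(a)\qquad(a\in H\setminus X_s).
\end{equation}

\emph{The vector $x$ lies in $P_T$.} Constraints~\eqref{eq:ball} hold because $C_T(F)\ge C_s(F)$. For $j>s$ we have $O_j\subseteq O_s\cup(X_j\setminus X_s)$. By~\eqref{eq:safe} and~\eqref{eq:rank}, $x(O_j)\le2\delta s+2\delta(j-s)=2\delta j$.

\emph{Tight constraints persist.} Suppose that $x(F)=C_s(F)$. For each $a\in F$,
\[
x_a\ge C_s(F)-C_s(F\setminus\{a\})\ge\sqrt{|F|}-\sqrt{|F|-1}\ge\frac1{2\sqrt{|F|}} .
\]
By~\eqref{eq:rank}, $4\sqrt{|F|}\,z_s(a)\ge1$ for all $a\in F\setminus X_s$. Let $\mu:=C_s(F)-\sqrt{|F|}$, so that $\mu\ge\sqrt{|F|}$ and $\mu\ge h_s|F\cap\Pi_s|$. Since the draw is simple, $\Pi_j\setminus\Pi_s\subseteq X_j\setminus X_s$ for $j>s$. So~\eqref{eq:safe} gives
\[
|F\cap\Pi_j|\le|F\cap\Pi_s|+4\sqrt{|F|}\,\delta(j-s)\le\mu\Big(\frac1{h_s}+4\delta(j-s)\Big)=\frac\mu{h_j}.
\]
Therefore $C_T(F)=C_s(F)$.

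Thus $x\in P_T$, and every constraint of $P_s$ that is tight at $x$ is also a constraint of $P_T$. The KKT conditions for $x$, or its bottleneck conditions if $\alpha=\infty$, then hold in $P_T$ as well.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:frontier}]
Extend the procedure arbitrarily to all sequences of results, keeping the bound of $T/2$ measurements.

\emph{The frontier process.} We run the procedure with a \emph{frontier} $i$, initially $0$. While $i<T$ and a measurement is pending, do the following. If the measurement has a violation at $i$, move the frontier to the smallest violation and leave the measurement pending. We call this a \emph{jump}. Otherwise answer the measurement using $P_{i+1}$, and move the frontier to $i+1$. The links outside $H$ always receive their true rates, which depend on the draw only through $v_0$. By Lemma~\ref{lem:hide}, all answers are correct when the draw is simple.

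The process \emph{truncated at $i$} ignores violations larger than $i$ and stops when its frontier reaches $i$. It depends only on $v_0,\dots,v_i$. If the full process visits $i$, or ends before $i$, then the two agree up to that time, because every earlier jump ended at or before $i$.

Take the measurement that is pending when the process truncated at $i$ stops, or a fixed measurement if none is pending. Let $G_i:=j-i$ if $j$ is its smallest violation at $i$, and $G_i:=0$ if it has none. The total length of the jumps of the full process is then at most $\sum_{i<T}G_i$.

\emph{Expected jump length.} Condition on $v_0,\dots,v_i$, which fixes $z_i$ for this measurement. Each rank occurs at most twice, so
\[
\sum_az_i(a)\le4\sqrt{3n}\le7\sqrt n,\qquad\sum_az_i(a)^2=O(\ell).
\]
For $l\ge i+2$, let $Y_l:=z_i(I_l)$. This variable depends only on $(v_{l-1},v_l)$, which is independent of the conditioning. Every window is a uniform relay, so a given link lies in $I_l$ with probability at most $2\ell/n$. Using $|I_l|\le5\ell$ and the Cauchy--Schwarz inequality, we get, for large $C_1$,
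\[
\E Y_l\le\frac{14\ell}{\sqrt n}\le\frac{\delta'}4,\qquad \E Y_l^2\le5\ell\cdot\frac{2\ell}n\sum_az_i(a)^2=O(\ell^3/n).
\]
The variables $Y_l$ and $Y_{l'}$ are independent when $|l-l'|\ge2$. So a sum of at most $r$ of them has mean at most $\delta'r/4$ and variance $O(r\ell^3/n)$.

Let $r\ge2$ be a power of two. If the smallest violation $j$ satisfies $r/2\le j-i-1<r$, then $G_i\le r$, and the sum of $Y_l$ over $i+2\le l\le\min\{i+1+r,T\}$ exceeds $\delta'r/2$. By Chebyshev's inequality, this has probability $O(\ell^3/(n\delta'^2r))$. At most $\ell$ values of $r$ are relevant, so
\[
\E G_i=O\Big(\frac{\ell^4}{n\delta'^2}\Big)=O\Big(\frac{\ell^5}{n\delta^2}\Big)=O(C_1^{-2}).
\]
We choose $C_1$ so that $\E G_i\le1/40$.

\emph{Conclusion.} By Markov's inequality, $\sum_iG_i\le T/4$ with probability at least $9/10$. In that case the process ends at a frontier of at most $T/2+T/4\le T-2$. Its output is then the output of the process truncated at $T-2$. We take this as the design in the statement, using a fixed design if the truncated process has no output.

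Any two windows at different offsets coincide with probability $1/n$. So the draw fails to be simple with probability at most $(T\ell)^2/n\le\ell^2/(n\delta^2)\le1/10$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We show that a deterministic procedure with at most $T/2$ measurements succeeds on the random underlay with probability at most $3/10$. Averaging over the coins of a randomized procedure then proves the theorem, since $T=\Theta(\sqrt m/(\chi\ln^{5/2}m))$. In the first three steps the draw is simple.

\emph{Step 1: $\OPT_1\le40m$.} For every large $m$, there is a $4$-regular graph on $m$ vertices whose nontrivial adjacency eigenvalues have absolute value at most $2\sqrt3+0.1<3.6$~\cite{Alon21}. Its adjacency matrix divided by $4$ is a mixing matrix with $\rho\le0.9$. Route its traffic along the spanning tree formed by the links from $A$ to $u_0$, the path $\Pi_T$, and the links from $o$ to the relays off the path. In each direction, links of the first two kinds carry at most $m$ models, and links of the third kind carry at most $4$.

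Divide this traffic by $4m$. The resulting rates vanish on every $O_j$. They also satisfy $x(F)\le\frac12|F\cap\Pi_T|+1\le C_T(F)$, because $h_T\ge\frac12$. So $\tau\le4m$, and the cost is at most $40m$.

\emph{Step 2: a cut bound.} Consider a basic design and a set $S\subset V$ with complement $\bar S$. Let $S_1\subseteq S$ and $S_2\subseteq\bar S$ be the agents that have a neighbor, in the support of $W$, on the other side. Since $\|W\|=1$,
\[
(1-\rho)\frac{|S||\bar S|}m\le\one_S^\top(I-W)\one_S=\one_{S_1}^\top W\one_{S_2}\le\sqrt{|S_1||S_2|}\le\frac{|S_1|+|S_2|}2 .
\]
The tree of every agent in $S_1\cup S_2$ crosses the cut. So the traffic across the cut, summed over both directions, is at least $2(1-\rho)|S||\bar S|/m$. Averaging over blocks gives the same bound for block designs.

\emph{Step 3: a good design locates the last link.} For a design with traffic $q$ and parameter $\rho$, define
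\[
y_{\{i,j\}}:=\frac{q_{ij}+q_{ji}}{(1-\rho)m},\qquad F^*:=\{a\in H:y_a\ge\tfrac1{10}\}.
\]
Both depend on the design alone. Suppose that its cost is at most $\chi\OPT_1\le40\chi m$. Then $y/\chi'\le(q+q\rev)/(2\tau(q))$, so $y/\chi'$ satisfies all the capacity constraints.

Take $S:=A\cup\{u_0,\dots,u_{T\ell-1}\}$. Both sides of this cut have at least $m/5$ agents, so $|S||\bar S|\ge m^2/10$. By Step~2, the values of $y$ across the cut add up to at least $\frac15$. A link across the cut is the link $a^*:=\{u_{T\ell-1},o\}$, or a link of $O_T$, or a link of capacity $m^{-3}$. We have $y(O_T)\le2\chi'\delta T\le\frac1{20}$. Since $T\ge8$ implies $\chi'\le1/(320\delta)\le\sqrt m$, the links of capacity $m^{-3}$ contribute at most $\chi'/m\le\frac1{20}$. Therefore $a^*\in F^*$.

On the other hand,~\eqref{eq:ball} gives $|F^*|/(10\chi')\le2\sqrt{|F^*|}+T\ell$. Hence, for large $m$,
\[
|F^*|\le\max\{1600\chi'^2,\ 20\chi'T\ell\}\le\max\{\delta^{-2},\ \ell/\delta\}\le n/10 .
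\]

\emph{Step 4: probability of success.} Let $F^*$ be the set defined by the design of Lemma~\ref{lem:frontier}. It depends only on $v_0,\dots,v_{T-2}$. The relay $u_{T\ell-1}$ is uniform and independent of these variables. So the event that $a^*\in F^*$ and $|F^*|\le n/10$ has probability at most $\frac1{10}$. By Lemma~\ref{lem:frontier} and Step~3, the procedure succeeds with probability at most $\frac15+\frac1{10}=\frac3{10}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:region}]
The first network has the constraints $x_a\le1$ and $\sum_ax_a\le m$. The second network adds $x(F)\le\sqrt m$, where $F$ contains each link independently with probability $2/m$. With probability at least $0.9$ we have $|F|\ge m/2$. In that case, unit traffic on $F$ takes at least $\sqrt m/2$ times longer in the second network, so no output is correct for both.

For a fixed $x$ that is feasible in the first network, $\E x(F)\le2$. By the Chernoff bound, $x(F)>\sqrt m$ has probability at most $(2e/\sqrt m)^{\sqrt m}\le2^{-\sqrt m}$. A result in the first network that satisfies the added constraint is also the result in the second. Suppose that the procedure makes fewer than $2^{\sqrt m}/20$ measurements, and run it on both networks with the same coins. The two runs agree with probability at least $0.9$, so both are correct with probability at most $0.2$. By assumption both are correct with probability at least $1/3$, a contradiction.
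\end{proof}

\end{document}
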